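\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,a4wide}

\DeclareMathOperator{\C}{C}
\newcommand{\alg}[1]{\mathtt{#1}}
\newcommand{\Fp}{\mathbb{F}_p}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Almost optimal polynomial time compression and the Slepian-Wolf theorem:
elementary and self-contained proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\vspace{-1.5cm}

\begin{abstract}
  \noindent
  Given an $n$-bit string and an upper bound $k$ on its Kolmogorov complexity, a probabilistic
  algorithm can find, in time polynomial in $n/\eps$ and with probability $1-\eps$, a description of
  length $k+O(\log^2(n/\eps))$. (The decompressor has no time bound.)
  Earlier proofs of this theorem of Zimand and Bauwens import an explicit randomness extractor.
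  We replace the extractor by one formula modulo a prime, and analyze it in full with two short lemmas.
  A hybrid argument then gives the Slepian-Wolf theorem for $\ell$ senders whose $n$-bit strings
  satisfy the Slepian-Wolf constraints, with overhead $O(\log n\cdot\log(\ell n/\eps))$ per sender.
  Such bounds were already obtained by Bauwens and Zimand; our contribution is the proofs.
\end{abstract}

\section{Almost shortest descriptions in polynomial time}

We are given a string $x$, and we are told that some program of at most $k$ bits prints it.
That program may run for an enormous time. Can we nevertheless write down a description
of about $k$ bits quickly? And how much machinery does it take to prove this?

Following work on short lists of short programs~\cite{BMVZ,Teutsch,BZ14},
Zimand~\cite{Zimand} showed that a probabilistic algorithm can do so with polylogarithmic overhead,
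even if the data is spread over several senders.
Bauwens~\cite{Bauwens} simplified the proofs and stated the results with overhead
$O(\log^2(n/\eps))$ for one sender and $O(\ell\log^2(n/\eps))$ for $\ell$ senders.
Bauwens and Zimand~\cite{BZ23} later sharpened the bounds and extended them to arbitrary,
possibly noncomputable, description systems.
We prove the two main theorems of~\cite{Bauwens} from scratch, with the smaller overheads
stated below, which are known from~\cite{BZ23}.

We write $\C(x|z)$ for the plain Kolmogorov complexity of $x$ given $z$.
Logarithms are binary and $\eps\in(0,1]$ is rational.
The strings to be compressed have length $n\ge2$; shorter ones can be sent as they are.

\begin{theorem}\label{th:compression}
  There are a probabilistic algorithm $\alg E$ and a deterministic algorithm $\alg D$ with the following
  properties. On input $\eps$, $k$ and an $n$-bit string $x$, algorithm $\alg E$ runs in time polynomial
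  in $n/\eps$ and outputs at most $\min(k,n)+O(\log n\cdot\log(n/\eps))$ bits.
  For every $z$ with $\C(x|z)\le k$,
  \[
    \Pr\{\alg D(\alg E(\eps,k,x),z)=x\}\;\ge\;1-\eps .
  \]
\end{theorem}

\noindent
Only the decompressor sees $z$. The compressor tosses $O(\log n\cdot\log(n/\eps))$ coins.

\subsection{Compressing with shared randomness, and with extractors}

If Alice and Bob share a random binary matrix $M$ with about $k+\log(1/\eps)$ rows, Alice can
send $Mx$. Bob has fewer than $2^{k+1}$ candidates for $x$, and most likely only $x$ has this hash value.
Without shared randomness, the choice of the hash function has to be paid for in the message.
So Alice needs a hash that uses very few random bits and wastes almost none of its output.

This is the difficult part of the theorem, and the earlier proofs take it from the theory of extractors.
In~\cite{Bauwens}, an explicit extractor that outputs all the entropy of its source is quoted without proof.
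In~\cite{BZ23}, known explicit extractors are combined into conductors, which are then shown to be
invertible online. The extractors themselves take considerable work. For example, the construction
of Guruswami, Umans and Vadhan~\cite{GUV} starts from an algebraic condenser, runs a recursion
based on block sources and the leftover hash lemma to extract a constant fraction of the entropy,
and repeats all of this to extract the rest.

We keep only a weak form of that first condenser (Lemma~\ref{lem:window}), and replace everything
after it by a sum of vectors. The proof uses Bertrand's postulate, basic algebra of finite fields
and orthogonality of characters. About Kolmogorov complexity we need only that fewer than $2^b$ strings
have complexity below $b$, and that an element of an enumerable set is described by its index.

\subsection{Overview of the proof}\label{ss:overview}

Let $N\ge8$ be a power of two, let $1\le n,m\le N$, and let $p$ be a prime with $N^{20}<p<2N^{20}$.
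A {\em random point} is a uniformly random element of $\{0,\dots,N^{20}-1\}\subseteq\Fp$.
For $x\in\{0,1\}^n$, let $f_x\in\Fp[Y]$ be the polynomial of degree less than $n$ whose coefficients
are the bits of~$x$. A {\em window} of $x$ is a list of consecutive values of this polynomial:
\[
  W_d(x,s)=\big(f_x(s),\,f_x(s+1),\,\dots,\,f_x(s+2d-1)\big)\;\in\;\Fp^{2d}.
\]
We turn a list of any even length into a vector of length $m$ by
\[
  \sigma(\alpha_1,\beta_1,\dots,\alpha_d,\beta_d)
  =\sum_{i=1}^d\beta_i\,(1,\alpha_i,\alpha_i^2,\dots,\alpha_i^{m-1})\;\in\;\Fp^m .
\]
Let $d_1=4$ and $d_{j+1}=\lfloor5d_j/4\rfloor$, and let $J$ be the number of $j$ with $4d_j\le m$.
Since $d_{j+1}\ge9d_j/8$, we have $J\le m$ and $J=O(\log m)$.
The hash of $x$ is the random vector
\[
  F(x)=\sum_{j=1}^J\sigma\big(W_{d_j}(x,s_j)\big),
\]
where $s_1,\dots,s_J$ are independent random points. (An empty sum is $0$.)

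The main step shows that a small set can attract the hashes of only a few strings.

\begin{proposition}\label{prop:avoid}
  Let $T\subseteq\Fp^m$ with $|T|\le p^{m-16}$. Then $\Pr\{F(x)\in T\}\le1/N$
  for all but at most $p^{17}|T|$ strings $x\in\{0,1\}^n$.
\end{proposition}

\noindent
From here we follow the plan of~\cite{BZ14,Zimand,Bauwens}: the hash leaves few candidates for $x$,
and a short fingerprint selects the right one.

\begin{proposition}\label{prop:few}
  There is an absolute integer constant $c$ such that for all $x\in\{0,1\}^n$ and $z$ with
  $2^{\C(x|z)+1}\le p^m$, with probability at least $1-1/N$:
  \[
    \C(x\,|\,F(x),z)\;<\;c\,(J+1)\log N .
  \]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{th:compression}.]
  For some constant $c_0$ we always have $\C(x|z)\le n+c_0$, so we first replace $k$ by $\min(k,n+c_0)$.

  {\em Algorithm $\alg E$} takes the least power of two $N\ge8(n+k)/\eps$, finds $p$ by exhaustive search,
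  and takes the least $m$ with $p^m\ge2^{k+1}$. Note that $N=O(n/\eps)$ and $m\le k+1\le N$.
  It computes $w=F(x)$ and draws $t=c(J+1)+1$ new random points. It outputs $n,N,p,m$ in
  self-delimiting form, the vector $w$, and the pair $(s,f_x(s))$ for each new point~$s$.
  All this takes time polynomial in $N$.
  Written as an integer below $p^m<2^{k+1}p$, the vector $w$ takes $k+O(\log N)$ bits.
  The rest takes $O((J+1)\log N)=O(\log n\cdot\log(n/\eps))$ bits.

  {\em Algorithm $\alg D$} enumerates the $n$-bit strings $y$ with $\C(y|w,z)<(t-1)\log N$,
  and outputs the first one for which $f_y$ agrees with all $t$ pairs.

  By Proposition~\ref{prop:few}, $x$ is missing from this enumeration with probability at most $1/N$.
  For fixed $w$, fewer than $N^{t-1}$ strings are enumerated. If $y\ne x$, then $f_y$ and $f_x$ agree
  at a random point with probability at most $n/N^{20}\le1/N$, so $y$ passes the test with probability
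  at most $N^{-t}$. Hence $\alg D$ fails with probability at most $2/N\le\eps$.
\end{proof}

\noindent
{\em Remark.} Apart from the search for $p$, the running time is polynomial in $n$ and $\log(1/\eps)$.
Any prime in the interval will do. By the prime number theorem, testing $O(\log^2N)$ random candidates
for primality finds one except with probability $1/N$, and $3/N\le\eps$.
So, at the price of more coins, the compressors of Theorems~\ref{th:compression} and~\ref{th:SW}
run in time polynomial in the bit length of their input.

\subsection{Proof of Proposition~\ref{prop:few}}

We derive it from Proposition~\ref{prop:avoid} by a counting argument that goes back to~\cite{BFL,MRS}
and is also used in~\cite{Bauwens}.

Let $\kappa=\C(x|z)$ and $L=\{y\in\{0,1\}^n:\C(y|z)\le\kappa\}$, so that $|L|<2^{\kappa+1}\le p^m$.
For $w\in\Fp^m$, let $L_w$ consist of those $y\in L$ for which $w$ is a possible value of $F(y)$.
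For an integer constant $\gamma\ge17$, let
\[
  T=\{w:|L_w|>p^{J+\gamma}\},\qquad B=\big\{y\in\{0,1\}^n:\Pr\{F(y)\in T\}>1/N\big\}.
\]
Each string has at most $p^J$ possible hashes. Hence $|T|\le|L|\,p^{-\gamma}\le p^{m-16}$, and
Proposition~\ref{prop:avoid} gives $|B|\le2^{\kappa+1}p^{17-\gamma}$.

Given $z$ and the numbers $n,N,p,m,\kappa,\gamma$, we can enumerate $L$, hence all $L_w$, hence $T$,
and hence $B$. These numbers take $O(\log p+\log\gamma)$ bits.
If $x$ were in $B$, then describing it by its index in $B$ would give
\[
  \kappa=\C(x|z)\;\le\;\kappa-(\gamma-17)\log p+O(\log p+\log\gamma).
\]
The implied constant is absolute, so we can fix $\gamma$ for which this is false. Thus $x\notin B$.

So with probability at least $1-1/N$, the vector $w=F(x)$ lies outside $T$.
In that case we describe $x$, given $w$ and $z$, by the same numbers and its index in $L_w$.
This takes $(J+\gamma)\log p+O(\log p)=O((J+1)\log N)$ bits.\qed

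\subsection{Proof of Proposition~\ref{prop:avoid}}

Think of $F(x)$ as the endpoint of a walk from $0$, in which windows of $x$ choose the steps
and the shortest window comes last. We show that for most $x$, a walk that ends in $T$ was
almost certainly in a much smaller set one step earlier. The smaller the set, the longer the window
for which we can repeat the argument. After $J$ steps backwards the set is empty.

Filling an entropy gap by a step on an expander is due to Goldreich and Wigderson~\cite{GW}.
Letting a hash of the source choose the step is the idea of the zig-zag product~\cite{RVW,CRVW}.
Walks driven by weak sources are studied in~\cite{DMOZ}, and blocks of geometrically decreasing
lengths are familiar from~\cite{NZ,DR}.
The two lemmas below are also variants of known ones. What we have not seen before is the sum $F$
and its backward analysis.

\medskip
Let $h=N^{16}$. The first lemma is the Reed-Solomon condenser of~\cite{GUV}, which builds on~\cite{PV,GR},
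with additive shifts in place of multiplicative ones.

\begin{lemma}\label{lem:window}
  Let $2\le 2d\le N$ and let $R\subseteq\Fp^{2d}$ with $|R|<h^{2d}$. For all but at most $p^{2d}$
  strings $x\in\{0,1\}^n$, a random point $s$ satisfies $\Pr\{W_d(x,s)\in R\}\le1/N^2$.
\end{lemma}

\begin{proof}
  Some nonzero polynomial $Q$ over $\Fp$ in $2d$ variables, of degree less than $h$ in each,
  vanishes on $R$, because this imposes fewer than $h^{2d}$ linear conditions on $h^{2d}$ coefficients.
  Since $h\le p$, the substitution
  \[
    Q^*(Z)=Q\big(Z,Z^p,\dots,Z^{p^{2d-1}}\big)
  \]
  sends different monomials to different powers of $Z$. So $Q^*$ is nonzero, and its degree is less than $p^{2d}$.

  In an extension field of $\Fp$, choose $\theta$ with $\theta^p=\theta+1$. Then $\theta^{p^i}=\theta+i$, and therefore
  \begin{equation}\label{eq:frobenius}
    f_x(\theta+i)=f_x(\theta)^{p^i}\qquad\text{for all }i\ge0 .
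  \end{equation}
  In particular, $f_x(\theta)$ determines $f_x$ at $p>n$ different points, so it determines $x$.

  Suppose that $x$ violates the inequality of the lemma. Then the polynomial
  $Q(f_x(Y),\dots,f_x(Y+2d-1))$ has more than $N^{18}$ roots. Its degree is less than $2dhn\le N^{18}$,
  so it is the zero polynomial. Setting $Y=\theta$ and using~\eqref{eq:frobenius}, we get $Q^*(f_x(\theta))=0$.
  This holds for fewer than $p^{2d}$ strings $x$.
\end{proof}

The second lemma is the usual variance bound for an expander. It holds because $\sigma$ is a generator
of small bias, as in~\cite{NN,AGHP}.

\begin{lemma}\label{lem:step}
  Let $d\ge1$ and $T\subseteq\Fp^m$ with $|T|\le p^{m-2d}$. For $u\in\Fp^m$, let
  \[
    R_u=\{r\in\Fp^{2d}:u+\sigma(r)\in T\}.
  \]
  Then $|R_u|\ge h^{2d}$ for at most $p^{-d}|T|$ vectors $u$.
\end{lemma}

\begin{proof}
  Consider the operator $(Ag)(u)=\sum_{r\in\Fp^{2d}}g(u+\sigma(r))$ on functions $g\colon\Fp^m\to\mathbb C$.
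  Let $\omega$ be a primitive complex $p$th root of unity.
  The characters $u\mapsto\omega^{\langle\xi,u\rangle}$, for $\xi\in\Fp^m$, form an orthogonal basis of eigenvectors.
  Reading $\xi$ as a polynomial of degree less than $m$, its eigenvalue is
  \[
    \sum_r\omega^{\langle\xi,\sigma(r)\rangle}
    =\Big(\sum_{\alpha,\beta\in\Fp}\omega^{\beta\,\xi(\alpha)}\Big)^d
    =\big(p\cdot|\{\alpha:\xi(\alpha)=0\}|\big)^d,
  \]
  which lies between $0$ and $(pm)^d$ if $\xi\ne0$.

  Let $\mu=|T|/p^m$ and $g=1_T-\mu$. This function is orthogonal to the constants and
  $\sum_ug(u)^2\le|T|$. Hence
  \[
    \sum_u\big(|R_u|-\mu p^{2d}\big)^2=\sum_u(Ag)(u)^2\;\le\;(pm)^{2d}\,|T| .
  \]
  Since $\mu p^{2d}\le1$, each $u$ with $|R_u|\ge h^{2d}$ contributes at least $h^{4d}/4$.
  So there are at most $4(p^2m^2/h^4)^d|T|$ such $u$. This is at most $p^{-d}|T|$,
  because $p^3m^2/h^4\le8N^{62}/N^{64}\le1/8$.
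\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:avoid}.]
  Let $K=p^{16}|T|\le p^m$ and $T_1=T$. For $j=1,\dots,J$ define
  \[
    R_{j,u}=\{r\in\Fp^{2d_j}:u+\sigma(r)\in T_j\},\qquad
    T_{j+1}=\{u\in\Fp^m:|R_{j,u}|\ge h^{2d_j}\}.
  \]
  We have $|T_j|\le Kp^{-4d_j}$ for all $j\le J+1$. Indeed, this holds for $j=1$, and if it holds for $j$,
  then Lemma~\ref{lem:step} applies and gives $|T_{j+1}|\le Kp^{-5d_j}\le Kp^{-4d_{j+1}}$.
  Since $4d_{J+1}>m$, the set $T_{J+1}$ is empty.

  Call $x$ {\em exceptional} if for some $j\le J$ and some $u\notin T_{j+1}$, a random point $s$ satisfies
  \[
    \Pr\{W_{d_j}(x,s)\in R_{j,u}\}>1/N^2 .
  \]
  For each $j$, the set $R_{j,u}$ is nonempty for at most $p^{2d_j}|T_j|$ vectors $u$.
  By Lemma~\ref{lem:window}, each such $u$ outside $T_{j+1}$ makes at most $p^{2d_j}$ strings exceptional.
  So the number of exceptional strings is at most $\sum_{j\le J}p^{4d_j}|T_j|\le JK\le p^{17}|T|$.

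  Let $x$ be any other string, and consider the partial sums
  $u_j=\sum_{i=j}^J\sigma(W_{d_i}(x,s_i))$. We have $u_1=F(x)$ and $u_{J+1}=0\notin T_{J+1}$.
  So if $F(x)\in T$, then for some $j\le J$ we have $u_{j+1}\notin T_{j+1}$ and $u_j\in T_j$, that is,
  \[
    u_{j+1}\notin T_{j+1}\quad\text{and}\quad W_{d_j}(x,s_j)\in R_{j,u_{j+1}} .
  \]
  The point $s_j$ is independent of $u_{j+1}$, and $x$ is not exceptional. So for each $j$ this event
  has probability at most $1/N^2$, and $\Pr\{F(x)\in T\}\le J/N^2\le1/N$.
\end{proof}

\section{Slepian-Wolf coding}

Now each of $\ell$ senders holds one string of a tuple $x=(x_1,\dots,x_\ell)$ and compresses it
without seeing the others. Let $[\ell]=\{1,\dots,\ell\}$. For $S\subseteq[\ell]$ we write $x_S$ for
the subtuple with indices in $S$.

\begin{theorem}\label{th:SW}
  There are a probabilistic algorithm $\alg E^*$ and a deterministic algorithm $\alg D^*$ with the
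  following properties. On input $\eps,\ell,k$ and an $n$-bit string, $\alg E^*$ runs in time polynomial
  in $\ell n/\eps$ and the bit length of $k$, and outputs at most $k+O(\log n\cdot\log(\ell n/\eps))$ bits.
  Suppose that a tuple $x$ of $\ell$ strings of length $n$, a string $z$ and natural numbers $k_1,\dots,k_\ell$ satisfy
  \begin{equation}\label{eq:SW}
    \C(x_S\,|\,x_{[\ell]\setminus S},z)\;\le\;\sum_{i\in S}k_i\qquad\text{for all nonempty }S\subseteq[\ell].
  \end{equation}
  If $E_i=\alg E^*(\eps,\ell,k_i,x_i)$ are obtained by independent runs, then
  $\alg D^*(E_1,\dots,E_\ell,z)=x$ with probability at least $1-\eps$.
\end{theorem}

\noindent
In particular, the overhead is $O(\ell\log^2(n/\eps))$.
The proof in~\cite{Bauwens} maintains all the inequalities~\eqref{eq:SW} through an induction, using
symmetry of information, and the proof in~\cite{BZ23} uses random tree partitioning.
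We use only the statement of Theorem~\ref{th:compression}.
We start with shared randomness, where the random binning argument of Slepian and Wolf~\cite{SW} works.
Then we replace the hash values by compressed strings, one at a time.
At the end only the receiver uses the shared randomness, and a standard majority vote removes it.

\medskip
\noindent
{\em Shared randomness.} Let $a=\lceil\log(10\ell/\eps)\rceil$ and $\delta=2^{-a}$.
Let $M=(M_1,\dots,M_\ell)$ consist of independent uniformly random matrices over $\mathbb F_2$,
where $M_i$ has $k_i+a$ rows and $n$ columns. Let
\[
  H_i=M_ix_i,\qquad\pi=(z,n,k_1,\dots,k_\ell,M).
\]
Given $(H_1,\dots,H_\ell)$ and $\pi$, algorithm $\alg A_0$ enumerates the tuples $x'$ of $n$-bit strings
that satisfy~\eqref{eq:SW}, and outputs the first one with $M_ix'_i=H_i$ for all $i$.

For nonempty $S$, let $k_S=\sum_{i\in S}k_i$. By~\eqref{eq:SW}, fewer than $2^{k_S+1}$ enumerated tuples
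differ from $x$ exactly in the positions of $S$. Each passes the test with probability $2^{-k_S}\delta^{|S|}$.
Since $\ell\delta\le1$, algorithm $\alg A_0$ fails to output $x$ with probability at most
\begin{equation}\label{eq:binning}
  \sum_{S\ne\emptyset}2\,\delta^{|S|}=2\big((1+\delta)^\ell-1\big)\;\le\;4\ell\delta .
\end{equation}

\noindent
{\em The hybrids.} Let $\alg E$ and $\alg D$ be as in Theorem~\ref{th:compression}. For a constant $c_1$ chosen below, let
\[
  P_i=\alg E(\delta,\;k_i+a+c_1,\;x_i),\qquad X_i=(P_1,\dots,P_i,H_{i+1},\dots,H_\ell),
\]
where the runs of $\alg E$ are independent of each other and of $M$.
The tuples $X_{i-1}$ and $X_i$ differ only in entry $i$. Let $v_i$ consist of their $\ell-1$ common entries,
together with $i$ and~$\pi$. For $i\ge1$, algorithm $\alg A_i$ acts on input $(X_i,\pi)$ as follows:
\begin{quote}
  compute $y=\alg D(P_i,v_i)$, replace entry $i$ by $M_iy$, and run $\alg A_{i-1}$ on the resulting tuple and $\pi$.
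\end{quote}
This defines a single recursive algorithm with $i$ as an argument, and it does not depend on~$c_1$.
Let $G_i$ be the event that $\alg A_i(X_i,\pi)$ halts with output $x$.

\begin{lemma}\label{lem:hybrid}
  For a suitable absolute constant $c_1$ and all $i\in[\ell]$: $\;\Pr\{G_i\}\ge\Pr\{G_{i-1}\}-\delta$.
\end{lemma}

\begin{proof}
  Fix $M$ and all $P_j$ with $j\ne i$. This fixes $v_i$ and decides whether $G_{i-1}$ holds,
  but it does not change the distribution of $P_i$. Suppose that $G_{i-1}$ holds.
  Then $H_i$ is a description of $x_i$ given $v_i$: insert it as entry $i$, run $\alg A_{i-1}$,
  and take the $i$th string of the output. So $\C(x_i|v_i)\le k_i+a+c_1$, where $c_1$ is the
  constant of this one procedure.
  By Theorem~\ref{th:compression}, $\alg D(P_i,v_i)=x_i$ with probability at least $1-\delta$.
  In that case $\alg A_i$ runs $\alg A_{i-1}$ on $(X_{i-1},\pi)$, so $G_i$ holds.
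\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:SW}.]
  {\em Algorithm $\alg E^*$}, run by sender $i$, outputs $n,a,k_i$ in self-delimiting form, followed by $P_i$.
  It does not use $M$. The output has length at most
  \[
    \min(k_i,n)+O(\log(k_i+2))+O(\log n\cdot\log(\ell n/\eps)),
  \]
  and the first two terms add up to at most $k_i+O(\log n)$.

  {\em Algorithm $\alg D^*$} knows $X_\ell=(P_1,\dots,P_\ell)$ and all of $\pi$ except $M$.
  It runs $\alg A_\ell(X_\ell,\pi)$ in parallel for all the finitely many choices of $M$.
  As soon as more than half of the runs have produced the same tuple, it outputs that tuple.

  By~\eqref{eq:binning} and Lemma~\ref{lem:hybrid}, $G_\ell$ fails with probability at most $5\ell\delta$.
  By Markov's inequality, the probability over $P_1,\dots,P_\ell$ that it fails for at least half of the
  choices of $M$ is at most $10\ell\delta\le\eps$. In all other cases $\alg D^*$ outputs $x$.
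\end{proof}

\end{document}
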